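# Subgradient Learning Over Fading Multiple Access Channels at the Effective Dimension of the Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study $N$ nodes that minimize an average of non-differentiable convex losses by sending analog subgradients to a parameter server (PS) over a noisy fading multiple access channel (MAC). For a $\mu$-strongly convex objective, Gez and Cohen bound the error of their SGMA algorithm after $k$ iterations by $2(G^2+d\sigma^2)/(\mu(k+1))$. Here $G^2$ bounds the received subgradient energy, $\sigma^2$ is the noise variance per coordinate, and $d$ is the model dimension. We show that, by changing only the PS, $d$ can be replaced by an effective dimension determined by the geometry near the solution. This holds for every convex parameter set and every $k$, without smoothness. The effective dimension never exceeds $d$, and is of order $s\ln(ed/s)$ for an $s$-sparse solution under an active $\ell_1$ constraint. The number of uplink waveforms can be reduced to the same order. In essentially the whole range of $k$ where the earlier bound is informative, the new noise term is order-optimal among all PS rules. Finally, SGMA can be worse by a factor of order $d$, for all predetermined step sizes up to $1/\mu$ and all predetermined averaging weights.

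**INDEX TERMS** Federated learning, over-the-air (OTA) computation, subgradient methods, dual averaging, statistical dimension, minimax error.

## I. INTRODUCTION

A PS and $N$ wireless nodes wish to compute

$$\theta^*\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F=f+r,\qquad f=\frac1N\sum_{n=1}^N f_n. \tag{1}$$

The set $\Theta\subset\mathbb R^d$ is closed and convex, and the convex loss $f_n$ is known only to node $n$. The optional term $r$ is a convex regularizer known to the PS. The case $r=0$ is the problem of Gez and Cohen [1]. No function in (1) needs to be differentiable.

### A. LEARNING WITH OTA COMPUTATION

In OTA learning the nodes transmit simultaneously, and the channel adds their signals. Sery and Cohen [2] analyzed this scheme for smooth losses without power control. The Sub-Gradient-descent Multiple Access (SGMA) algorithm [1] extends it to non-differentiable losses. With the mean channel gain normalized to one, Theorem 1 of [1] bounds the error by

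$$\frac{2(G^2+d\sigma^2)}{\mu(k+1)}, \tag{2}$$

where $G$ and $\sigma$ are defined in (4). That theorem is stated for the last iterate, but its proof concerns the best or an averaged iterate. We therefore read (2) as a bound for a weighted average, a form that follows from [3]. The last iterate can lose a logarithmic factor [4], and no horizon-free step sequence avoids this [5].

For exact subgradients and harmonic steps, Zhu, Zhang and Xia [6] recently lowered the leading constant from $2$ to the sharp value $\pi^2/8$. Tuning steps and weights does not, however, remove the factor $d$ in (2). That factor dominates for large models and weak transmitters, and it makes the energy needed for the centralized rate proportional to $d$. The OTA lower bounds in [7], [8] also grow with $d$, but they take the worst case over $\Theta$. They leave open what the channel costs for a given parameter set.

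### B. MAIN RESULTS

First, we develop the Smoothed Dual-Averaging Multiple Access (SDAMA) algorithm, in which the nodes act exactly as in SGMA. Its error is at most

$$\frac{4G^2+16\,\bar d_k\,\sigma^2}{\mu(k+2)},$$

where the effective dimension $\bar d_k\le d$ need not be known (Theorem 1). If the horizon is given, the same run also satisfies (2). For convex objectives, $\sqrt d$ is replaced by a normalized Gaussian width (Theorem 2).

Second, the $d$ uplink waveforms can be replaced by about as many as the effective dimension of $\Theta$, even when the subgradients are dense (Theorem 3).

Third, we prove a matching lower bound on the noise term, for parameter sets of arbitrary shape and arbitrary processing at the PS (Theorem 4).

Fourth, we show that a change of algorithm is necessary. On an instance with $\bar d_k\le3$, tuned SGMA still pays for all $d$ dimensions (Theorem 5).

### C. OTHER RELATED WORK

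The closest results fall into three groups. Talwar, Thakurta and Zhang [9] obtain Gaussian-width bounds for noisy mirror descent. Those bounds are global and involve a mirror map suited to the set. Multistage methods [10], [11] reach rates of order $s\ln d/k$ for sparse solutions, but rely on specific norms and are tuned to the sparsity level. The guarantees in [12], [13] are locally optimal, but are asymptotic and require smoothness along an active manifold. To our knowledge, Theorem 1 is the first finite-time $1/k$ bound for non-differentiable losses governed by the local Gaussian complexity of an arbitrary convex set.

Our tools have known sources. Dual averaging is due to Nesterov [14]; see [15], [16] for its regularized and strongly convex forms. Gaussian smoothing of its potential is studied in [17]. Simulating future randomness is the random playout idea of [18], and Theorem 2 is close to that work. Our complexity measure comes from least squares estimation [19], [20] and is bounded by the statistical dimension of [21]. The converse combines linear tilts, as in [12], with a difference of offset complexities, as in [20]. Random projections were used for OTA learning in [22] and for constrained optimization in [23], [24]. The new step in the upper bound is to localize the playout at the unknown solution.

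## II. SYSTEM MODEL AND PROBLEM STATEMENT

The functions $f_n$ and $r$ are finite and convex on $\mathbb R^d$. Node $n$ can compute $g_n(\theta)\in\partial f_n(\theta)$, with $\|g_n(\theta)\|\le M$ on $\Theta$. Except in Theorem 2, $f$ is $\mu$-strongly convex on $\Theta$. This forces $\mu\operatorname{diam}\Theta\le2M$, so $\Theta$ is compact.

The channel is that of [1]. At iteration $k$, node $n$ corrects its phase and sends $\sqrt{E_N}\,g_n(\theta_k)$ on $d$ orthonormal waveforms. The gains $h_{n,k}\ge0$ are i.i.d., with mean $\mu_h>0$ and variance $\sigma_h^2$. The receiver adds independent Gaussian noise of variance $\sigma_w^2>0$ per waveform. After dividing by $\mu_hN\sqrt{E_N}$, the PS holds

$$v_k=p_k+\sigma W_k,\qquad p_k=\frac1{N\mu_h}\sum_{n=1}^Nh_{n,k}\,g_n(\theta_k),\qquad W_k\sim\mathcal N(0,I_d). \tag{3}$$

We write

$$\sigma^2=\frac{\sigma_w^2}{\mu_h^2N^2E_N},\qquad \beta=1+\frac{\sigma_h^2}{N\mu_h^2},\qquad G^2=\beta M^2. \tag{4}$$

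Given the past, the mean of $p_k$ lies in $\partial f(\theta_k)$, and independence of the gains gives $\mathbb E\|p_k\|^2\le G^2$. Theorems 1 and 2 use only these two properties of $p_k$. They therefore also cover unbiased stochastic subgradients with second moment at most $M^2$.

The downlink is error-free. The error of an output $\hat\theta$ is $\mathbb EF(\hat\theta)-F(\theta^*)$. Throughout, $Z\sim\mathcal N(0,I_d)$ is an independent auxiliary vector, $\Pi$ denotes Euclidean projection, and $w(S)=\mathbb E\sup_{x\in S}\langle Z,x\rangle$ is the Gaussian width.

## III. THE SMOOTHED DUAL-AVERAGING MULTIPLE ACCESS (SDAMA) ALGORITHM

Fix a horizon $K$, where $K=\infty$ is allowed. The PS keeps the unprojected average

$$y_{k+1}=\frac k{k+2}\,y_k+\frac2{k+2}\Big(\theta_k-\frac{v_k}\mu\Big),\qquad y_0=\theta_0. \tag{5}$$

For $k\ge1$ it broadcasts

$$\theta_k=\mathbb E_Z\,P_k\Big(y_k+\frac{\rho_k}\mu Z\Big),\qquad P_k(y)=\arg\min_{x\in\Theta}\Big\{\frac\mu2\|x-y\|^2+\frac{k+2}k\,r(x)\Big\}. \tag{6}$$

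When $r=0$, $P_k$ is simply $\Pi_\Theta$. The smoothing level is

$$\rho_k^2=\sum_{i=k}^{K-1}\frac{4\sigma^2}{(i+2)^2}\le\frac{4\sigma^2}{k+1}. \tag{7}$$

The learned model after $k$ transmissions is

$$\hat\theta_k=\frac2{(k+1)(k+2)}\sum_{i=0}^k(i+1)\,\theta_i. \tag{8}$$

**Algorithm 1** SDAMA Algorithm

```
initializing: PS broadcasts a minimizer θ_0 of r on Θ (any point if r = 0)
for k = 0, 1, ..., K-1 do
    The nodes transmit g_n(θ_k) simultaneously
    PS forms v_k as in (3)
    PS computes y_{k+1} by (5) and θ_{k+1} by (6)
    PS broadcasts θ_{k+1} and updates the average (8)
end for
```

The quantity $\rho_k^2/\mu^2$ is the total variance of the noise increments that have yet to enter (5). Each real noise sample thus replaces an equal amount of simulated noise. This exchange keeps the term $\sigma^2\|W_k\|^2$, the source of $d\sigma^2$ in (2), out of the analysis.

### A. COMMUNICATION TIME AND COMPUTATIONAL COMPLEXITY

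Transmission time, energy and node computation are those of SGMA. For a box with an $\ell_1$ regularizer, (6) consists of $d$ Gaussian integrals of scalar piecewise linear functions, and costs $O(d)$ operations.

In general, the expectation in (6) may be replaced by an average of $L_k=\lceil4(k+1)d\sigma^2/G^2\rceil$ independent samples. Theorem 1 then holds with $2G^2$ in place of $G^2$, by Lemma 1 in the Appendix. Hence polynomially many evaluations of $P_k$ suffice.

## IV. PERFORMANCE ANALYSIS

For $\theta\in\Theta$ and $\tau>0$, define

$$d(\theta,\tau)=\frac{2\mu}{\tau^2}\,\mathbb E\max_{x\in\Theta}\Big\{\tau\langle Z,x-\theta\rangle-\frac\mu2\|x-\theta\|^2\Big\},\qquad d_k(\theta)=d\Big(\theta,\frac\sigma{\sqrt k}\Big). \tag{9}$$

Equivalently, $d(\theta,\tau)$ is the expected maximum of $2\langle Z,u\rangle-\|u\|^2$ over $u\in(\mu/\tau)(\Theta-\theta)$. These sets shrink as $\tau$ grows, and they lie in the tangent cone $T$ of $\Theta$ at $\theta$. So $d(\theta,\tau)$ is nonincreasing in $\tau$ and is at most the statistical dimension $\delta(\theta)=\mathbb E\|\Pi_TZ\|^2\le d$.

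The optimality condition reduces the dimension further. It provides $g^*\in\partial f(\theta^*)$ such that

$$D(x)=r(x)-r(\theta^*)+\langle g^*,x-\theta^*\rangle\ge0\quad\text{on }\Theta.$$

With $q(x)=\frac\mu2\|x-\theta^*\|^2+D(x)$ and $\tau_i=4\sigma/\sqrt i$, let

$$\Gamma(\tau)=\mathbb E\max_{x\in\Theta}\{\tau\langle Z,x-\theta^*\rangle-q(x)\},\qquad \bar d_k=\frac1k\sum_{i=1}^k\frac{2\mu\,\Gamma(\tau_i)}{\tau_i^2}. \tag{10}$$

Since $D\ge0$ and $\tau_i\ge\sigma/\sqrt k$ for $i\le k$,

$$\bar d_k\le d_k(\theta^*)\le\delta(\theta^*)\le d. \tag{11}$$

Our main result concerns the strongly convex case. All proofs are in the Appendix.

**Theorem 1:** *Let $f$ be $\mu$-strongly convex on $\Theta$. For every integer $1\le k\le K$, SDAMA satisfies*

$$\mathbb EF(\hat\theta_k)-F(\theta^*)\le\frac{4G^2+16\,\bar d_k\,\sigma^2}{\mu(k+2)}. \tag{12}$$

*If $K$ is finite, it also satisfies*

$$\mathbb EF(\hat\theta_K)-F(\theta^*)\le\frac{2(G^2+d\sigma^2)}{\mu(K+2)}. \tag{13}$$

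Thus (13) retains the guarantee (2), including its constant. By (12), the rate $O(G^2/(\mu k))$ is reached once $E_N\ge\delta(\theta^*)\sigma_w^2/(\mu_hNG)^2$. The corresponding condition from (2) has $d$ in place of $\delta(\theta^*)$.

We turn to the convex case.

**Theorem 2:** *Let $f$ be convex, $r=0$ and $\|\theta_0-\theta^*\|\le R$. Put $\Theta_R=\{\theta\in\Theta:\|\theta-\theta_0\|\le R\}$. Given $k\ge1$, run SDAMA on $\Theta_R$ with $K=\infty$ and $\mu=G/(R\sqrt{k+2})$, adding $\mu(\theta_i-\theta_0)$ to each $v_i$. Then*

$$\mathbb EF(\hat\theta_k)-F(\theta^*)\le\frac{6GR+3\sigma\,w(\Theta_R)}{\sqrt{k+2}}. \tag{14}$$

Theorem 2 of [1] gives the order $(GR+\sigma R\sqrt d)/\sqrt k$, and $w(\Theta_R)\le R\sqrt d$ always holds.

To save bandwidth, let $S_k$ be independent $m\times d$ matrices with i.i.d. $\mathcal N(0,1/m)$ entries, known to all parties. Node $n$ sends $\sqrt{E_N}\,S_kg_n(\theta_k)$ on $m$ waveforms, which leaves its expected energy unchanged. The PS receives $u_k=S_kp_k+\sigma W_k$, now with $W_k\sim\mathcal N(0,I_m)$, and sets $v_k=S_k^Tu_k$.

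**Theorem 3:** *Let $f$ be $\mu$-strongly convex on $\Theta$, and suppose $M_4=M(\mathbb Eh_{n,k}^4)^{1/4}/\mu_h$ is finite. Run SDAMA on $m\ge1$ waveforms, with $K=\infty$ and with $\sigma_m^2=\sigma^2+M_4^2/m$ in place of $\sigma^2$ in (7). For all $k\ge1$,*

$$\mathbb EF(\hat\theta_k)-F(\theta^*)\le\frac{4G^2+\big(27\,d_k(\theta^*)+8\big)\,\sigma_m^2}{\mu(k+2)}. \tag{15}$$

With $m\ge\delta(\theta^*)+1$ waveforms, the error is therefore $O\big((M_4^2+(\delta(\theta^*)+1)\sigma^2)/(\mu k)\big)$.

For the converse, a *PS rule* is any randomized procedure that adaptively chooses $k$ broadcast points in $\Theta$, observes (3), and outputs $\hat\theta\in\Theta$. It may know all the channel gains.

**Theorem 4:** *Let $r=0$, $\mu\operatorname{diam}\Theta\le M/2$ and $k\ge256\,d\sigma^2/G^2$. For every $\theta^\circ\in\Theta$ and every PS rule, there are losses satisfying Section II for which*

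$$\mathbb EF(\hat\theta)-F(\theta^*)\ge\frac{d_k(\theta^\circ)\,\sigma^2}{16\,\beta\mu k}+\frac\mu{16}\|\theta^*-\theta^\circ\|^2. \tag{16}$$

The last term makes the bound local: either the hard instance has its solution near $\theta^\circ$, or the error is larger still. Let $d_k^{\max}=\sup_{\theta\in\Theta}d_k(\theta)$, and let $\mathcal E_k(\Theta)$ be the minimax error over PS rules. Under the conditions of Theorem 4,

$$\frac{d_k^{\max}\sigma^2}{16\,\beta\mu k}\le\mathcal E_k(\Theta)\le\frac{4G^2+16\,d_k^{\max}\sigma^2}{\mu k}. \tag{17}$$

The two sides agree within a factor $320\beta$ whenever $d_k^{\max}\sigma^2\ge G^2$, and $\beta\to1$ as $N\to\infty$. Otherwise SDAMA already has the rate $O(G^2/(\mu k))$. The condition on $k$ is mild relative to [1]: every point of $\Theta$ has error at most $M^2/(2\mu)$, so (2) is informative only if $k+1\ge4d\sigma^2/M^2$.

Finally, we compare with the projected SGMA update $\theta_{i+1}=\Pi_\Theta(\theta_i-\alpha_iv_i)$.

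**Theorem 5:** *Let $\sigma_h=0$ and $M/\sqrt d\le\sigma\le M/64$. There are an instance with $r=0$ and $\delta(\theta^*)\le3$, and a starting point, with the following property. For all $k$, all deterministic steps $\alpha_i\in[0,1/\mu]$, and every convex combination $\hat\theta$ of the SGMA iterates $\theta_0,\dots,\theta_k$ with deterministic weights,*

$$\mathbb EF(\hat\theta)-F(\theta^*)\ge\frac{c\,d\sigma^2}{\mu(k+d)}, \tag{18}$$

*where $c>0$ is a universal constant.*

On this instance SDAMA has error at most $5M^2/(\mu k)$. For $\sigma=M/64$ and $k\ge d$, the ratio of the two errors is $\Omega(d)$.

## V. EXAMPLES

The following examples are analytical; no simulations are reported.

### A. EXAMPLE 1: STRUCTURED CONSTRAINTS

Known bounds on $\delta(\theta^*)$ can be inserted directly into (12) and (15).

| $\Theta$ is contained in | Solution | $\delta(\theta^*)$ |
|---|---|---|
| An $\ell_1$ ball | On its boundary, $s$-sparse | $O(s\ln(ed/s))$ [21], [25] |
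| A nuclear-norm ball of $\sqrt d\times\sqrt d$ matrices | On its boundary, rank $s$ | $O(s\sqrt d)$ [21], [25] |
| The cone of nondecreasing vectors | $s$ constant pieces | At most $s\ln(ed/s)$ [26] |

In the first and third cases, for fixed $s$, the sufficient energy and uplink bandwidth are logarithmic in $d$ instead of linear.

Exact structure is not required. If $\Theta$ lies in an $\ell_1$ ball of radius $R$, then $\Gamma(\tau)\le\tau R\sqrt{2\ln(2d)}$. The noise term in (12) is then $O(\sigma R\sqrt{\ln(2d)/k})$ for every $\theta^*$.

### B. EXAMPLE 2: THE ELASTIC NET

Consider the elastic net, which is used in the experiments of [1]. Put the squared loss and the ridge term in $f$, let $r=\lambda\|\cdot\|_1$, and let $\Theta$ be a box with $\theta^*$ in its interior. Set $\gamma_j=\lambda-|g_j^*|\ge0$. If $\gamma_j>0$ then $\theta_j^*=0$, so $D(x)\ge\sum_j\gamma_j|x_j-\theta_j^*|$. Maximizing coordinatewise gives

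$$\frac{2\mu\,\Gamma(\tau)}{\tau^2}\le\sum_j\mathbb E\big(|Z_j|-\gamma_j/\tau\big)_+^2\le\sum_je^{-\gamma_j^2/(2\tau^2)}.$$

Summing the geometric series in (10) yields

$$\bar d_k\le\sum_{j=1}^d\min\Big\{1,\frac{32\sigma^2}{k\gamma_j^2}\Big\}. \tag{19}$$

The right side tends to the number of indices with $\gamma_j=0$. Under strict complementarity, this is the number of selected features.

## VI. DISCUSSION

SGMA projects after every noisy step. Near a corner of $\Theta$, the repeated projections turn zero-mean noise into a drift away from the solution, which is the mechanism behind Theorem 5. SDAMA accumulates the noise before projecting, so only its correlation with nearby feasible points matters.

The results have limits. When the effective dimension is of order $d$, as at the center of a Euclidean ball for large $k$, there is no gain in order, and Theorem 4 shows that none is possible with this uplink. We do not improve the noiseless constant of [6], nor claim that the term $G^2/(\mu k)$ is optimal for every $\Theta$. The converse concerns $r=0$ and the uplink (3), and does not cover coded transmission or smaller $k$. It remains open whether kinks of the unknown losses, such as those of the hinge loss, can be exploited like those of $r$.

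## VII. CONCLUSION

The noise term of OTA subgradient learning is governed by an effective dimension of the problem near its solution. A change at the PS alone attains this dependence for every convex parameter set. The dependence is order-optimal under the conditions of Theorem 4, and it also determines a sufficient uplink bandwidth.

## APPENDIX

Theorems 1–3 follow from one lemma, which we prove first. Put

$$a_k=k+1,\qquad A_k=\sum_{i<k}a_i=\frac{k(k+1)}2,\qquad\Delta_k=\mathbb EF(\theta_k)-F(\theta^*).$$

By convexity, the error of $\hat\theta_k$ is at most $A_{k+1}^{-1}\sum_{i\le k}a_i\Delta_i$.

Let $\mathcal F_k$ be the history up to and including $\theta_k$, and let $\sigma$ be the parameter used in (7). We use the following hypothesis.

**(H)** For each $k$ there is a sigma-field $\mathcal G_k\supset\mathcal F_k$, conditionally on which $v_k\sim\mathcal N(\bar g_k,\Sigma_k)$. Here $\Sigma_k\preceq\nu_k^2I$ for a $\mathcal G_k$-measurable, square-integrable $\nu_k\ge\sigma$. Moreover, $\mathbb E[\bar g_k\mid\mathcal F_k]\in\partial f(\theta_k)$ and $\mathbb E\|\bar g_k\|^2\le\bar G^2$.

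For $k=K$, this refers to one further, unused transmission. For $k<K$ define

$$b_k^2=A_{k+1}^2\rho_{k+1}^2+a_k^2\nu_k^2=A_{k+1}^2\rho_k^2+a_k^2(\nu_k^2-\sigma^2),\qquad\kappa_k=\frac{b_k-A_k\rho_k}{a_k}. \tag{20}$$

The second equality follows from (7) and $a_k/A_{k+1}=2/(k+2)$. Thus $\kappa_k\ge\rho_k$, with equality when $\nu_k=\sigma$.

**Lemma 1:** *Under (H), there are numbers $B_i$ such that, for $k\le K$,*

$$\sum_{i=0}^ka_i\Delta_i\le\frac{(k+1)\bar G^2}\mu+\sum_{i<k}a_iB_i, \tag{21}$$

$$B_i\le\min\Big\{\frac{d\,\mathbb E\kappa_i^2}{2\mu},\quad w(\Theta)\,\mathbb E\kappa_i,\quad\frac12\mathbb E\Gamma(2\kappa_i)+\frac12\Delta_{i+1}\Big\}. \tag{22}$$

*If (6) is computed from $L_k\ge4(k+1)d\sigma^2/\bar G^2$ independent samples, the same holds with $2\bar G^2$ in (21).*

*Proof:* Translate so that $\theta^*=0$ and $f(0)=r(0)=0$.

*Step 1: the potential.* Define

$$H_k(x,z)=A_k\rho_k\langle z,x\rangle-\sum_{i<k}a_i\Big[\langle v_i,x\rangle+\frac\mu2\|x-\theta_i\|^2-\frac\mu2\|\theta_i\|^2\Big]-A_{k+1}r(x).$$

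By (5), $A_ky_k=\sum_{i<k}a_i(\theta_i-v_i/\mu)$. Hence $H_k(\cdot,z)$ is maximized on $\Theta$ at $X_k(z)=P_k(y_k+\rho_kz/\mu)$ for $k\ge1$, and at $X_0(z)=\theta_0$ for $k=0$. Strong concavity gives, for $x\in\Theta$,

$$H_k(x,z)\le H_k(X_k(z),z)-\frac{\mu A_k}2\|x-X_k(z)\|^2. \tag{23}$$

Let $\Psi_k=\mathbb EH_k(X_k(Z),Z)$, so that $\Psi_0=-a_0r(\theta_0)$. Let $\bar\theta_k=\mathbb E_ZX_k(Z)$, which equals $\theta_k$ when (6) is exact.

For every $x$,

$$a_k\langle\bar g_k,\theta_k-x\rangle-\frac{\mu a_k}2\|x-\theta_k\|^2-\frac{\mu A_k}2\|x-\bar\theta_k\|^2\le\frac{\|\bar g_k\|^2}\mu+a_k\|\bar g_k\|\,\|\theta_k-\bar\theta_k\|. \tag{24}$$

To see this, put $x_0=(a_k\theta_k+A_k\bar\theta_k)/A_{k+1}$. The two subtracted terms total at least $\frac{\mu A_{k+1}}2\|x-x_0\|^2$, and $\|\theta_k-x_0\|\le\|\theta_k-\bar\theta_k\|$. Young's inequality and $a_k^2\le2A_{k+1}$ then give (24).

When (6) is exact, the right side of (24) has mean at most $C=\bar G^2/\mu$. In the sampled version, nonexpansiveness of $P_k$ gives

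$$\mathbb E\|\theta_k-\bar\theta_k\|^2\le\frac{d\rho_k^2}{\mu^2L_k}\le\frac{\bar G^2}{\mu^2a_k^2}.$$

By the Cauchy–Schwarz inequality, we may then take $C=2\bar G^2/\mu$.

*Step 2: exchanging real and simulated noise.* Fix $k<K$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$. Let $\zeta=v_k-\bar g_k$. Given $\mathcal G_k$, draw $\zeta'\sim\mathcal N(0,\nu_k^2I-\Sigma_k)$ independently of $(\zeta,Z)$. Set

$$Z'=\frac{A_{k+1}\rho_{k+1}Z-a_k(\zeta+\zeta')}{b_k},\qquad X=X_{k+1}(Z),\qquad\bar x=\mathbb E_kX=\mathbb E_k\theta_{k+1}.$$

By (20), $Z'$ is standard Gaussian given $\mathcal G_k$. Therefore $\mathbb E_kX_k(Z')=\bar\theta_k$ and $\mathbb EH_k(X_k(Z'),Z')=\Psi_k$. Direct substitution gives

$$H_{k+1}(X,Z)=H_k(X,Z')+a_k\Big[\langle\kappa_kZ'+\zeta'-\bar g_k,X\rangle-\frac\mu2\|X-\theta_k\|^2+\frac\mu2\|\theta_k\|^2\Big]-a_{k+1}r(X).$$

We take expectations using four facts:

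- Conditional independence gives $\mathbb E_k\langle\zeta',X\rangle=0$.
- By (23) and Jensen's inequality, $\mathbb EH_k(X,Z')\le\Psi_k-\frac{\mu A_k}2\mathbb E\|\bar x-\bar\theta_k\|^2$.
- We have $\mathbb E\|X-\theta_k\|^2=\mathbb E\|X-\bar x\|^2+\mathbb E\|\bar x-\theta_k\|^2$.
- Strong convexity and (H) give $\mathbb E[\langle\bar g_k,\theta_k\rangle-\frac\mu2\|\theta_k\|^2]\ge\mathbb Ef(\theta_k)$.

Applying (24) at $x=\bar x$ now yields

$$\Psi_{k+1}\le\Psi_k+C-a_k\mathbb Ef(\theta_k)-a_{k+1}\mathbb Er(X)+a_k\mathbb E\Big[\kappa_k\langle Z',X\rangle-\frac\mu2\|X-\bar x\|^2\Big].$$

In both versions of the algorithm, $\mathbb Er(X)\ge\mathbb Er(\theta_{k+1})$ by convexity. Define

$$J=\frac\mu2\mathbb E\|X-\bar x\|^2+\mathbb Er(X)-\mathbb Er(\theta_{k+1})\ge0,\qquad B_k=\mathbb E[\kappa_k\langle Z',X\rangle]-J.$$

Since $a_{k+1}\ge a_k$,

$$\Psi_{k+1}\le\Psi_k+C-a_k\mathbb Ef(\theta_k)-a_{k+1}\mathbb Er(\theta_{k+1})+a_kB_k. \tag{25}$$

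*Step 3: summation.* Since $H_k(0,z)=0$, (23) gives $\Psi_k\ge\frac{\mu A_k}2\mathbb E\|\bar\theta_k\|^2$. Then (24) at $x=0$ and the fourth fact give $a_k\mathbb Ef(\theta_k)\le\Psi_k+C$. Adding (25) for the indices $0,\dots,k-1$, and using $\Psi_0=-a_0r(\theta_0)$, proves (21).

*Step 4: localization.* The first bound in (22) follows from $\mathbb E_k\langle Z',X\rangle=\mathbb E_k\langle Z',X-\bar x\rangle$ and Young's inequality. The second follows from $J\ge0$ and $X\in\Theta$.

For the third, note that $\mathbb EX=\mathbb E\theta_{k+1}$ and

$$\mathbb E\|X-\bar x\|^2=\mathbb E\|X\|^2-\mathbb E\|\bar x\|^2\ge\mathbb E\|X\|^2-\mathbb E\|\theta_{k+1}\|^2.$$

Hence $J\ge\mathbb Eq(X)-\mathbb Eq(\theta_{k+1})$. Using $J\ge J/2$, we get

$$B_k\le\frac12\mathbb E\big[2\kappa_k\langle Z',X\rangle-q(X)\big]+\frac12\mathbb Eq(\theta_{k+1}).$$

Conditioning on $\mathcal G_k$ bounds the first expectation by $\mathbb E\Gamma(2\kappa_k)$. Strong convexity gives $q\le F-F(\theta^*)$ on $\Theta$, so the second is at most $\Delta_{k+1}$. ∎

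### A. PROOF OF THEOREM 2

Apply Lemma 1 to $f+\frac\mu2\|\cdot-\theta_0\|^2$ on $\Theta_R$. Hypothesis (H) holds with $\bar g_i=p_i+\mu(\theta_i-\theta_0)$, $\nu_i=\sigma$ and $\bar G=G+\mu R$. By (7) and the second bound in (22),

$$\sum_{i<k}a_iB_i\le2\sigma w(\Theta_R)\sum_{j=1}^k\sqrt j\le\frac43\sigma w(\Theta_R)(k+1)^{3/2}.$$

Removing the added quadratic costs at most $\mu R^2/2$. The error is therefore at most

$$\frac{2(G+\mu R)^2}{\mu(k+2)}+\frac{\mu R^2}2+\frac{8\sigma w(\Theta_R)}{3\sqrt{k+2}}.$$

Substituting $\mu$ and using $\mu R\le G/\sqrt3$ gives (14). ∎

### B. PROOF OF THEOREM 1

Insert the third bound of (22) into (21). Since $\Delta_i\ge0$ and $a_i\le a_{i+1}$, the terms $\frac12a_i\Delta_{i+1}$ can be absorbed on the left. Thus, whenever (H) holds,

$$\sum_{i=0}^ka_i\Delta_i\le\frac{2(k+1)\bar G^2}\mu+\sum_{i<k}a_i\,\mathbb E\Gamma(2\kappa_i). \tag{26}$$

For the channel (3), (H) holds with $\bar g_i=p_i$, $\nu_i=\sigma$ and $\bar G=G$. Hence $2\kappa_i=2\rho_i\le\tau_{i+1}$. The function $\Gamma$ is convex and nonnegative with $\Gamma(0)=0$, so it is nondecreasing on $[0,\infty)$. Since $a_i\tau_{i+1}^2=16\sigma^2$, the last sum in (26) is at most $8k\bar d_k\sigma^2/\mu$. Dividing by $A_{k+1}$ proves (12).

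For finite $K$, the first bound in (22) and an exchange of sums give

$$\sum_{i<K}a_iB_i\le\frac d{2\mu}\sum_{j<K}\frac{4\sigma^2A_{j+1}}{(j+2)^2}\le\frac{Kd\sigma^2}\mu.$$

Together with (21), this proves (13). ∎

### C. PROOF OF THEOREM 3

Write $p_i=\|p_i\|e$ with $\|e\|=1$. Let $\mathcal G_i$ be generated by $\mathcal F_i$, $p_i$, $S_ie$ and $W_i$. The vector $u_i$ is $\mathcal G_i$-measurable. Given $e$, the matrix $S_i(I-ee^T)$ is independent of $S_ie$. Hence $v_i$ is conditionally Gaussian, with

$$\bar g_i=\|S_ie\|^2p_i+\sigma\langle S_ie,W_i\rangle e,\qquad\Sigma_i=\frac{\|u_i\|^2}m(I-ee^T).$$

Averaging over $S_ie$ and $W_i$ shows that $\bar g_i$ has conditional mean $p_i$. Since $G\le M_4$,

$$\mathbb E\|\bar g_i\|^2\le(1+2/m)G^2+\sigma^2\le G^2+2\sigma_m^2=:\bar G^2.$$

Given $p_i$, the entries of $u_i$ are i.i.d. $\mathcal N(0,\sigma^2+\|p_i\|^2/m)$. Minkowski's inequality gives $\mathbb E\|p_i\|^4\le M_4^4$. So $U=\|u_i\|^2/(m\sigma_m^2)$ satisfies $\mathbb EU\le1$ and $\mathbb EU^2\le3$.

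Thus (H) holds with parameter $\sigma_m$ and $\nu_i^2=\sigma_m^2(1+U)$. For $K=\infty$ we have $\rho_i^2\ge4\sigma_m^2/(i+2)$. By (20) and concavity of the square root,

$$\rho_i\le\kappa_i\le\rho_i+\frac{\sigma_m^2U}{(i+2)\rho_i}\le\rho_i\Big(1+\frac U4\Big).$$

It follows that $\mathbb E\kappa_i^2\le\frac{27}{16}\rho_i^2$, and that $2\kappa_i\ge\sigma/\sqrt k$ for $i<k$. Since $D\ge0$ and $d(\theta^*,\cdot)$ is nonincreasing,

$$a_i\,\mathbb E\Gamma(2\kappa_i)\le\frac{2a_i\,\mathbb E\kappa_i^2}\mu\,d_k(\theta^*)\le\frac{27\,\sigma_m^2\,d_k(\theta^*)}{2\mu}.$$

Substituting in (26) and dividing by $A_{k+1}$ proves (15). ∎

### D. PROOF OF THEOREM 4

Translate so that $\theta^\circ=0$, and let $R=\max_{x\in\Theta}\|x\|$. Then $\mu R\le M/2$, and we may assume $R>0$. Give every node the loss $\frac\mu2\|\theta\|^2-\langle\xi,\theta\rangle$. This loss is admissible if $\|\xi\|\le M/2$. Define

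$$\varphi(\xi)=\max_{x\in\Theta}\Big\{\langle\xi,x\rangle-\frac\mu2\|x\|^2\Big\}.$$

The function $\varphi$ is convex and $\varphi(0)=0$. Strong concavity gives $\varphi(\xi)\ge\frac\mu2\|\theta^*\|^2$.

Draw $\xi\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\sigma^2/(\beta k)$. Let $\Phi=\mathbb E\varphi(\xi)$, and let $\varepsilon(\xi)$ be the error of the rule on instance $\xi$.

*The average error.* Put $\bar h_i=(N\mu_h)^{-1}\sum_nh_{n,i}$, so that $\mathbb E\bar h_i^2=\beta$. The output is a function of the gains, the rule's own randomness, and the vectors

$$\bar h_i\mu\theta_i-v_i=\bar h_i\xi-\sigma W_i,\qquad i<k.$$

Let $\hat\xi$ be the posterior mean of $\xi$ given these data. Conditionally on the gains, $\hat\xi\sim\mathcal N\big(0,\tau^2\frac U{1+U}I\big)$, where $U=\tau^2\sum_{i<k}\bar h_i^2/\sigma^2$ has mean one. We have $\varphi(t\xi)\le t\varphi(\xi)$ for $t\in[0,1]$. With Jensen's inequality, this gives

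$$\mathbb E\Big[\langle\xi,\hat\theta\rangle-\frac\mu2\|\hat\theta\|^2\Big]\le\mathbb E\varphi(\hat\xi)\le\Phi\,\mathbb E\sqrt{\frac U{1+U}}\le\frac\Phi{\sqrt2}.$$

Hence $\mathbb E\varepsilon(\xi)\ge(1-1/\sqrt2)\Phi$.

*Removing inadmissible instances.* Let $\Lambda=M/(2\tau)$. The assumption on $k$ says that $\Lambda^2\ge64d$. From $t\le3e^{t/8}$ and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$,

$$\mathbb E\big[\|Z\|^2\,\mathbf 1\{\|Z\|>\Lambda\}\big]\le3\cdot2^{d/2}e^{-\Lambda^2/8}\le\frac1{700}.$$

If $\|\xi\|>M/2$, then $\varepsilon(\xi)\le2R\|\xi\|+\mu R^2/2\le\frac52R\|\xi\|$. Such instances therefore contribute at most $\tau R/(280\Lambda)$ to $\mathbb E\varepsilon(\xi)$.

To compare this with $\Phi$, choose a unit vector $e$ with $Re\in\Theta$, and let $\ell=R/(2\Lambda)$. Then $\ell e\in\Theta$ and $\mu\ell\le\tau/2$. Taking $x=\ell e$ when $\langle\xi,e\rangle>0$, and $x=0$ otherwise, gives

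$$\Phi\ge\frac{\tau\ell}{\sqrt{2\pi}}-\frac{\mu\ell^2}4\ge\frac{\tau R}{8\Lambda}.$$

Consequently,

$$\mathbb E\big[\varepsilon(\xi)\,\mathbf 1\{\|\xi\|\le M/2\}\big]\ge\Big(1-\frac1{\sqrt2}-\frac1{35}\Big)\Phi>\frac\Phi4=\frac18\mathbb E[\Phi+\varphi(\xi)].$$

So some admissible $\xi$ satisfies $\varepsilon(\xi)\ge(\Phi+\varphi(\xi))/8$. Finally, $\Phi=\frac{\tau^2}{2\mu}d(0,\tau)\ge\frac{\tau^2}{2\mu}d_k(0)$ because $\tau\le\sigma/\sqrt k$. This proves (16). ∎

### E. PROOF OF THEOREM 5

Rescale so that $\mu=M=1$. The assumptions imply $d\ge4096$. Put $\epsilon=d^{-1/2}$, write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$, and take

$$\mathcal C=\{x:\|z\|\le\epsilon u\},\qquad\Theta=\{x\in\mathcal C:\|x\|\le1\},\qquad f_n(x)=\tfrac12\|x\|^2,\qquad\theta_0=e_1.$$

Then $\theta^*=0$, and the tangent cone there is $\mathcal C$. The map $y\mapsto\|\Pi_{\mathcal C}y\|$ is the support function of $\Theta$. Hence $\|\Pi_{\mathcal C}Z\|\le(Z_1)_++\epsilon\|Z\|$, and $\delta(0)\le(1+1/\sqrt2)^2<3$.

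Define

$$Lx=(\epsilon u,z),\qquad V(x)=u+\frac\epsilon2\|Lx\|.$$

On $\mathcal C$ we have $\|x\|\le V(x)\le\frac54u$ and $\|Lx\|\le\sqrt2\,\epsilon V(x)$. Also, $V$ is the support function of $\{e_1+\frac\epsilon2Lp:\|p\|\le1\}$, a subset of $\mathcal C$. Since $y-\Pi_{\mathcal C}y$ lies in the polar cone, $V(\Pi_{\mathcal C}y)\ge V(y)$ for every $y$.

Condition on $\theta_i=x$. A zero step changes nothing, so let $\alpha=\alpha_i>0$, and put $y=(1-\alpha)x-\alpha\sigma W_i$.

*The drift.* Choose a $(d-2)$-dimensional subspace orthogonal to $e_1$ and $x$. The component of $Ly$ in this subspace has expected norm at least $\alpha\sigma\sqrt{2(d-2)/\pi}\ge\eta$, where $\eta=\alpha\sigma\sqrt d/2$. The complementary component has mean $(1-\alpha)Lx$, whose norm we call $b$. By Jensen's inequality,

$$\mathbb E\|Ly\|\ge\sqrt{b^2+\eta^2}\ge b+\frac{\eta^2}{2b+\eta}.$$

Using $b\le\sqrt2\,\epsilon V(x)$, we obtain

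$$\mathbb EV(\Pi_{\mathcal C}y)\ge(1-\alpha)V(x)+\frac{\alpha^2\sigma^2d}{24V(x)+4\alpha\sigma d}. \tag{27}$$

*The effect of the ball.* The point $\Pi_\Theta y$ is the radial truncation of $\Pi_{\mathcal C}y$ to the unit ball. This truncation lowers $V$ by at most $\frac54(\|\Pi_{\mathcal C}y\|-1)_+$. By sublinearity, $\|\Pi_{\mathcal C}y\|\le t+t'$, where $t=(1-\alpha)\|x\|\le1$ and $t'=\alpha\sigma\|\Pi_{\mathcal C}(-W_i)\|$. Since $(t+t'-1)_+\le t'(t+t')$, the expected decrease is at most

$$\frac54\Big(\sqrt3\,\alpha\sigma(1-\alpha)V(x)+3\alpha^2\sigma^2\Big)\le\alpha(1-\alpha)V(x)+4\alpha^2\sigma^2.$$

The denominator in (27) is at most $30+d/16\le d/8$. So half of that fraction covers the term $4\alpha^2\sigma^2$.

*The recursion.* Let $V_i=\mathbb EV(\theta_i)\le\frac54$ and $Q=d\sigma^2/96\ge1/96$. The fraction in (27) is convex in $V(x)$, so Jensen's inequality gives

$$V_{i+1}\ge(1-\alpha)^2V_i+\frac{\alpha^2\sigma^2d}{48V_i+8\alpha\sigma d}\ge(1-\alpha)^2V_i+\min\Big\{\frac{\alpha^2Q}{V_i},\frac{\alpha\sigma}{16}\Big\}.$$

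In particular, every $V_i$ is positive. If the minimum is the second entry, then $V_{i+1}\ge\min\{V_i,\sigma/32\}$. If it is the first, the Cauchy–Schwarz inequality gives $1/V_{i+1}\le1/V_i+V_i/Q$, and hence $V_{i+1}^{-2}\le V_i^{-2}+152/Q$.

Since $V_0\ge1$, induction yields, for $i\le k$,

$$V_i^{-2}\le\frac{1024}{\sigma^2}+\frac{152\,i}Q\le\frac{14592\,(k+d)}{d\sigma^2}.$$

The first coordinate of $\hat\theta$ has mean at least $\frac45\min_{i\le k}V_i$. Therefore $\mathbb EF(\hat\theta)\ge\frac8{25}\min_{i\le k}V_i^2$, which proves (18) with $c=2\cdot10^{-5}$. ∎
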